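# Counting the Dependencies Forced by Covariance Graphs of Small Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the covariance graph $G$ of a regular Gaussian distribution over $N$ variables is a star, then its concentration graph $H$ is complete. We ask how sparse the two graphs can be together when $G$ is only required to have diameter at most $D$. We prove that the least total number of edges is
$$N\underbrace{\log_2\cdots\log_2}_{2\lfloor D/2\rfloor}N+O(N).$$
Thus a variable that is correlated with all the others costs $N\log_2\log_2N+O(N)$ edges, and the least diameter compatible with linearly many edges is $\log^*N+O(1)$. We also determine, up to a constant factor, how sparse $H$ can be when $G$ is allowed $\alpha N$ edges, for every $D\ge2$ and every non-integer $\alpha>1$. For diameter two the answer is $N^2,N^{4/3},N^{8/7},\dots$, according to the integer part of $\alpha$. Finally, we show that these results do not follow from the graphoid properties, weak transitivity and composition.

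**Keywords:** concentration graphs, covariance graphs, hubs, sparsity.

## 1. Introduction

A probability distribution has two basic undirected graphs. Its covariance graph $G$ joins the variables that are marginally dependent, and its concentration graph $H$ joins those that are dependent given all the rest (Cox and Wermuth, 1993). Peña (2010) gave a criterion for reading dependencies from $G$ when the distribution is a WTC graphoid, i.e. a graphoid that satisfies weak transitivity and composition. He deduced that $H$ is complete whenever $G$ is a tree (Peña, 2010, Corollary 5.2), which extends a Gaussian result of Malouche and Rajaratnam (2009).

Suppose, then, that one of $N$ Gaussian variables is a hub, i.e. it is correlated with all the others. The sparsest choice for $G$ is a star, and this choice makes $H$ as dense as possible. Can a few more edges in $G$ make both graphs sparse? More generally, can both graphs be sparse when $G$ has small diameter?

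In this paper, we answer these questions. With a hub, the least total number of edges is $N\log_2\log_2N+O(N)$. The same holds for diameter two or three, and every two further units of diameter insert two further logarithms. We determine the minimum to within $13N$, for all $N$ and all diameters at once. We also find how sparse $H$ can be when $G$ is allowed $\alpha N$ edges. Its order of magnitude changes only when $\alpha$ passes an integer. With a hub, for instance, $H$ has order $N^2$ edges as long as $\alpha<2$, while order $N^{4/3}$ is necessary and sufficient when $2\le\alpha<3$.

If a distribution is faithful to a connected covariance graph, then its concentration graph is complete. Our questions are therefore about how much cancellation an unfaithful distribution can achieve, and our lower bounds assume neither faithfulness nor genericity.

The closest earlier results come from combinatorial matrix theory. Gupta et al. (2026, Theorem 2.6) bound from below the total number of non-zero entries in an irreducible positive definite matrix and its inverse. Their only assumption on $G$ is that it is connected, so their bound is linear in $N$. Linear bounds are also known for orthogonal matrices (Beasley et al., 1993; Barrett et al., 2022). Cheon and Shader (2000) show that the sparsest $n\times n$ orthogonal matrix $Q$ with a column free of zeros has order $n\log n$ non-zero entries. This settles a hub problem for the covariance matrices with identity diagonal blocks and off-diagonal block $Q/2$. Our results show that the order is different for general covariance matrices. Boege et al. (2021) study the geometry of Gaussian models with zeros prescribed in both matrices. We know of no earlier superlinear bound for general positive definite matrices, nor of any bound in terms of the diameter.

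Two of our techniques have precedents elsewhere. Counting edges separately in many ranges of degrees is a method from the lower bounds for superconcentrators of bounded depth (Dolev et al., 1983; Pudlák, 1994). Trees whose branching grows doubly exponentially are a standard device in data structures (see, for instance, Alon and Schieber, 1987). What makes the counting method applicable here is Lemma 3.1 below.

The questions also matter for modelling. There are estimators that look for sparse covariance graphs with hubs (Tan et al., 2014), and estimators that assume both graphs to be sparse (MacNamara et al., 2021). Our results say how far these two assumptions can be combined.

Section 2 fixes the notation. Section 3 bounds the number of edges from below when a few nodes are adjacent to many. Section 4 builds distributions that match these bounds. Section 5 proves the main theorems and shows that they fail for general WTC graphoids. Section 6 discusses the results.

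## 2. Preliminaries

Let $V$ be a set of $N$ nodes and let $U=(U_A)_{A\in V}$ be a random vector. Unless otherwise stated, $U$ has a regular Gaussian distribution $p$, with covariance matrix $\Sigma$ and concentration matrix $K=\Sigma^{-1}$. Two nodes $A$ and $B$ are adjacent in the covariance graph $G$ of $p$ iff $\Sigma_{A,B}\ne0$. They are adjacent in the concentration graph $H$ of $p$ iff $K_{A,B}\neq0$ (Lauritzen, 1996, Proposition 5.2). Inversion preserves block diagonal form, so $G$ and $H$ have the same connected components. Since $K$ is itself a covariance matrix, all our results remain true with $G$ and $H$ exchanged.

We write $|G|$ for the number of edges of $G$, and $G_L$ for the subgraph induced by $L\subseteq V$. The closure $Cl(S)$ of $S\subseteq V$ consists of $S$ and the nodes adjacent to $S$ in $G$. Its $i$-th iterate $Cl^i(S)$ consists of the nodes at distance at most $i$ from $S$. A graph has diameter at most $D$ if every two nodes are joined by a path with at most $D$ edges.

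All logarithms are in base two. We write $\log^*N$ for the number of times that $\log$ must be applied to $N$ to reach a value of at most one. Let
$$\lambda(x)=\log\log\max(x,4),\qquad \lambda_0(x)=x,\qquad \lambda_{r+1}(x)=\lambda(\lambda_r(x)).$$
These functions are non-decreasing. If $y\ge1$, then $\lambda(x)\le y$ iff $x\le2^{2^y}$. If $x\ge4$ and $m\ge1$, then $\lambda(x^m)=\lambda(x)+\log m$.

The following elementary lemma relates diameter to hubs.

**Lemma 2.1.** *Let $G$ have diameter at most $D$, let $r=\lfloor D/2\rfloor$, and let $t$ be a positive integer. Let $S$ be the set of nodes of degree at least $t$, and let $X=V\setminus Cl^r(S)$. Then, every two nodes of $X$ are joined by a path that has at most $D$ edges and avoids $S$. Moreover, $|X|\le t^D$.*

*Proof.* Every node of a path with at most $2r+1$ edges is within distance $r$ of one of its ends. This proves the first statement. The closure of a node outside $S$ has at most $t$ elements. So at most $t^D$ nodes can be reached from a given node of $X$ by such paths. ∎

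## 3. The Cost of Hubs

In this section, we show that most neighbors of a hub must also be adjacent to smaller hubs of many different sizes. The following lemma gives one step of this hierarchy. In it, one should think of $L$, $M$ and $S$ as the nodes of low, medium and high degree.

**Lemma 3.1.** *Let $V$ be the disjoint union of $L$, $M$ and $S$. Assume that every row of $\Sigma_{L,L}$ has at most $g$ non-zero entries, and that every row of $K_{L,L}$ has at most $h$. Then, at most $gh|S|$ nodes of $L$ are adjacent in $G$ to $S$ but not to $M$.*

*Proof.* Let $Q$ be the set of these nodes, which we may assume to be non-empty. Let $R=M\cup S$. Since $\Sigma K=I$, we can define
$$\Pi=\Sigma_{L,R}K_{R,L}=I-\Sigma_{L,L}K_{L,L}.$$

First, every column of $\Pi$ has at most $gh$ non-zero entries. Indeed, $\Pi_{A,B}\ne0$ implies that $\Sigma_{A,C}\neq0$ and $K_{C,B}\ne0$ for some $C\in L$, where we take $C=B$ if $A=B$. Given $B$, there are at most $h$ choices for $C$ and then at most $g$ for $A$.

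Second, the row of $\Pi$ indexed by any $A\in Q$ is non-zero. This row is $s^TK_{R,L}$, where $s=\Sigma_{R,A}\neq0$. From $K\Sigma=I$ we get $K_{R,L}\Sigma_{L,A}+K_{R,R}s=0$. Since $K_{R,R}$ is positive definite,
$$(s^TK_{R,L})\,\Sigma_{L,A}=-s^TK_{R,R}s<0.$$

Third, $\Sigma_{Q,M}=0$ and thus $\Pi_{Q,L}=\Sigma_{Q,S}K_{S,L}$ has rank at most $|S|$.

Now, choose at most $|S|$ columns of $\Pi_{Q,L}$ that span all its columns. Every row has a non-zero entry in a chosen column, because otherwise the whole row would vanish. The chosen columns have at most $gh|S|$ non-zero entries in total. Hence, $|Q|\le gh|S|$. ∎

We iterate the lemma in two ways. The first bounds the total number of edges.

**Theorem 3.1.** *Let $S\subseteq V$ be non-empty and let $n=|Cl(S)|$. Then,*
$$|G|+|H|\ge n\big(\lambda(n/|S|)-7\big).$$

*Proof.* Let $e(L)=|G_L|+|H_L|$. Define
$$x_0=2,\qquad x_{j+1}=2^{3j+5}x_j^2,\qquad a_j=j-2+2^{1-j}.$$
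Then, $\log x_j=9\cdot2^j-3j-8$ and thus $2^{j+1}\le x_j\le2^{2^{j+4}}$. Keeping $n$ fixed, we prove by induction over $j\ge0$ that, for every $F\subseteq V$,
$$|Cl(F)|\ge n\ \text{ and }\ |F|\le n/x_j\quad\Longrightarrow\quad e(V\setminus F)\ge a_jn.\tag{3.1}$$
This is trivial for $j=0$, because $a_0=0$.

Assume (3.1) for $j$, and let $|Cl(F)|\ge n$ and $|F|\le n/x_{j+1}$. Since $a_{j+1}\le2^j$, we may assume that $e(V\setminus F)\le2^jn$. Let $t=2^{j+2}x_j$. Let $M$ consist of the nodes of $V\setminus F$ that are incident to at least $t$ of the edges counted by $e(V\setminus F)$, and let $L=V\setminus(M\cup F)$. Then, $|M|\le 2^{j+1}n/t=n/(2x_j)$ and thus $|M\cup F|\le n/x_j$. The induction hypothesis applied to $M\cup F$ gives $e(L)\ge a_jn$.

At least $n-n/x_j\ge(1-2^{-j-1})n$ nodes of $Cl(F)$ lie in $L$, and they are all adjacent to $F$ in $G$. By Lemma 3.1 with $g=h=t$, at most $t^2|F|\le2^{-j-1}n$ of them are not adjacent to $M$. So $G$ has at least $(1-2^{-j})n$ edges between $L$ and $M$. None of them is counted by $e(L)$. Therefore,
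$$e(V\setminus F)\ge(a_j+1-2^{-j})n=a_{j+1}n,$$
which completes the induction.

Finally, let $x=n/|S|$. The theorem is trivial if $\lambda(x)\le7$. Otherwise, let $j=\lfloor\lambda(x)\rfloor-4$. Then, $x\ge2^{2^{j+4}}\ge x_j$, and (3.1) gives $|G|+|H|\ge(j-2)n\ge(\lambda(x)-7)n$. ∎

The second iteration treats the two graphs separately. It says that if $G$ has too few edges for a long hierarchy, then $H$ must have many.

**Theorem 3.2.** *Let $S\subseteq V$ be non-empty and let $n=|Cl(S)|$. Let $d\ge1$ be an integer, $0<\epsilon\le1$ and $\beta\ge1$. If $|G|\le(d+1-\epsilon)n$ and $|H|\le\beta n$, then*
$$\frac{n}{|S|}\le\Big(\frac{2^{11}(d+1)^7\beta}{\epsilon^3}\Big)^{2^d-1}.$$

*Proof.* Let $a=d+1$, $\delta=\epsilon/(2a^2)$ and $\kappa=256a\beta/\delta$. Define $x_0=1/\delta$ and $x_{j+1}=\kappa x_j^2$. Then,
$$x_d=\kappa^{2^d-1}\delta^{-2^d}\le(\kappa\delta^{-2})^{2^d-1},$$
and the last expression is the bound in the theorem. So, assume for a contradiction that $|S|\le n/x_d$.

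Give each node $A$ the weight $\max(\deg_G(A)/a,\ \deg_H(A)/\beta)$. The weights sum to at most $4n$. For $0\le j<d$, let $S_j$ consist of $S$ and the nodes of weight greater than $8x_j$. Let $S_d=S$. Then, $S_0\supseteq\dots\supseteq S_d$. Moreover, $|S_j|\le n/x_j$ for all $j\le d$, because $x_d\ge2x_j$ when $j<d$.

For $j<d$, apply Lemma 3.1 to the sets $V\setminus S_j$, $S_j\setminus S_{j+1}$ and $S_{j+1}$, with $g=16ax_j$ and $h=16\beta x_j$. It shows that at most
$$256a\beta x_j^2\cdot n/x_{j+1}=\delta n$$
nodes outside $S_j$ are adjacent in $G$ to $S_{j+1}$ but not to $S_j\setminus S_{j+1}$.

The set $Cl(S)\setminus S_0$ has at least $(1-\delta)n$ nodes. Each of them is adjacent to $S$ and thus to every $S_j$. Consequently, at least $(1-a\delta)n$ of them have a neighbor in each of the $a$ disjoint sets
$$S_0\setminus S_1,\ \dots,\ S_{d-1}\setminus S_d,\ S_d.$$
The edges so obtained are distinct, because each has exactly one end outside $S_0$. Hence, $|G|\ge a(1-a\delta)n=(d+1-\epsilon/2)n$, which is a contradiction. ∎

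## 4. Building Sparse Distributions

In this section, we build distributions that contain the hierarchy found above and little else. The idea is to let the hub be a noisy total, computed from noisy subtotals along a rooted tree. The edges of $G$ then come from pairs of a node and an ancestor, while most edges of $H$ come from pairs of siblings. So we need shallow trees with few pairs of siblings.

**Lemma 4.1.** *Let $m_1,\dots,m_d$ be positive integers, and let $s_0=1$ and $s_i=m_1\cdots m_i$. For every integer $n$ with $1\le n\le s_d$, there is a rooted tree with $n$ nodes, depth at most $d$, and at most*
$$\frac n2\sum_{i=1}^d\frac{m_i}{s_{i-1}}$$
*pairs of siblings.*

*Proof.* Take the tree with levels $0,\dots,d$ whose root is at level $d$ and in which every node at level $i\ge1$ has $m_i$ children. Keep its first $n$ nodes in depth-first preorder. If a node at level $i$ keeps $c\ge1$ children, then they form at most $(c-1)m_i/2$ pairs. The first $c-1$ of these children keep their whole subtrees, each of which has at least $s_{i-1}$ nodes. Subtrees rooted at the same level are disjoint. So the sum of $c-1$ over such nodes at level $i$ is at most $n/s_{i-1}$. ∎

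The next theorem hangs such trees from the variables of a smaller distribution.

**Theorem 4.1.** *Let $p'$ be a regular Gaussian distribution over $k$ variables, with covariance graph $G'$ and concentration graph $H'$. Assume that $G'$ has diameter at most $D'$, and let $N\ge2k$. Then, each of the following holds for some regular Gaussian distribution over $N$ variables whose covariance graph $G$ has diameter at most $D'+2$.*

*(i) $|G|+|H|\le4(|G'|+|H'|)+(\lambda(N/k)+7)N$.*

*(ii) $|G|\le4|G'|+dN$ and $|H|\le|H'|+2N+dN(N/k)^{1/(2^d-1)}$, for any prescribed integer $d\ge1$.*

*If $k=1$, then in both cases some node is adjacent in $G$ to all the others.*

*Proof.* Let $V'$ be the nodes of $G'$. Split $N-k$ new nodes as evenly as possible into $k$ non-empty parts, one for each $A\in V'$. Each part has at most $N/k$ nodes. Given $m_1,\dots,m_d$ with $s_d\ge N/k$, turn the part of $A$ into a tree as in Lemma 4.1, and call its root $\rho(A)$.

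Let $U_{V'}$ be distributed as $p'$. For the new nodes $B$, let $\xi_B$ be standard Gaussian variables that are independent of each other and of $U_{V'}$. Define
$$U_B=\xi_B+\sum_{C\text{ child of }B}U_C,$$
and add $U_A$ to the right-hand side if $B=\rho(A)$. This transformation is linear and invertible, so $U$ is regular Gaussian.

Note that $U_B$ is the sum of the $\xi_C$ over the subtree of $B$, plus $U_A$ if $B=\rho(A)$. Therefore, $G$ has exactly the following edges:

- an edge between each new node and each of its proper ancestors;
- an edge between $A$ and $\rho(A)$ for each $A\in V'$;
- the four edges between $\{A,\rho(A)\}$ and $\{A',\rho(A')\}$ for each edge $A-A'$ of $G'$.

Thus, $|G|\le4|G'|+dN$. The roots induce a copy of $G'$, and every other node is adjacent to a root. This proves the bound on the diameter and the last statement of the theorem.

The density of $U$ is the density of $p'$ times one factor for each new node $B$. This factor involves only $B$, its children and, if $B=\rho(A)$, the node $A$. So an edge of $H$ that is not in $H'$ joins two siblings, or a node and its child, or some $A\in V'$ and either $\rho(A)$ or a child of $\rho(A)$. Hence,
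$$|H|\le|H'|+2N+\frac N2\sum_{i=1}^d\frac{m_i}{s_{i-1}}.$$

For (i), take $d=\lceil\lambda(N/k)\rceil$ and $m_i=2^{2^{i-1}+1}$. Then, $s_i=2^{2^i-1+i}$ and thus $s_d\ge2^{2^d}\ge N/k$. The ratios $m_i/s_{i-1}=2^{3-i}$ sum to less than $8$, which gives (i).

For (ii), take $m_i=q^{2^{i-1}}$ with $q=\lceil(N/k)^{1/(2^d-1)}\rceil$. Then, $s_i=q^{2^i-1}$ and thus $s_d\ge N/k$. Every ratio $m_i/s_{i-1}$ equals $q\le2(N/k)^{1/(2^d-1)}$, which gives (ii). ∎

This already settles the question about a single hub.

**Corollary 4.1.** *Consider the regular Gaussian distributions over $N\ge2$ variables in which some variable is correlated with all the others. The minimum of $|G|+|H|$ among them differs from $N\lambda(N)$ by at most $7N$.*

*Proof.* Apply Theorem 3.1 with $|S|=1$, and Theorem 4.1(i) with $k=1$. ∎

## 5. Counting Dependencies

We now prove the two main theorems. The first determines the least total number of edges for every diameter.

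**Theorem 5.1.** *Let $N\ge2$ and $D\ge2$ be integers, and let $r=\lfloor D/2\rfloor$. Among the regular Gaussian distributions over $N$ variables whose covariance graph has diameter at most $D$,*
$$N(\lambda_r(N)-13)\ \le\ \min\big(|G|+|H|\big)\ \le\ N(\lambda_r(N)+13).$$

*Proof.* We start with the lower bound. Let $E=|G|+|H|=\gamma N$. Both graphs are connected, so $E\ge2N-2\ge N$. For non-empty $S\subseteq V$, let $f(S)=E/|S|+8$. If $u=E/|Cl(S)|$, then Theorem 3.1 gives $|Cl(S)|/|S|\le2^{2^{u+7}}$. Hence,
$$f(S)\le(u+8)\,2^{2^{u+7}}\le2^{2^{u+8}}.$$
In other words,
$$f(Cl(S))\ge\lambda(f(S)).\tag{5.1}$$

Define $z_0=\lceil\gamma\rceil+9$ and $z_{i+1}=2^{2^{z_i}}$. Let $S$ be the set of nodes of degree at least $2z_r$ in $G$, so that $|S|\le E/z_r$. If $S$ is non-empty, then $f(S)\ge z_r$, and $r$ applications of (5.1) give $f(Cl^r(S))\ge z_0$. It follows that
$$|Cl^r(S)|\le\frac{\gamma N}{\gamma+1}.$$
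This also holds if $S$ is empty. So at least $N/(\gamma+1)$ nodes lie outside $Cl^r(S)$, and Lemma 2.1 gives
$$N\le(\gamma+1)(2z_r)^{2r+1}\le z_r^{4r+3}.$$
For $i\ge2$, we have $\lambda(z_i^{4i+3})=z_{i-1}+\log(4i+3)\le z_{i-1}^{4(i-1)+3}$. Therefore,
$$\lambda_r(N)\le\lambda(z_1^7)=z_0+\log7\le\gamma+13,$$
which is the lower bound.

We prove the upper bound for diameter $2r$ by induction over $r\ge1$. Let $x=\lambda_{r-1}(N)+13$ and $k=\max(1,\lfloor N/x\rfloor)$. Then, $2\le N/k\le2x$. We claim that there is a distribution $p'$ over $k$ variables such that $G'$ has diameter at most $2r-2$ and $|G'|+|H'|\le N$. If $k=1$, which is always the case when $r=1$, any univariate Gaussian will do. Otherwise, the induction hypothesis gives such a $p'$ with
$$|G'|+|H'|\le k(\lambda_{r-1}(k)+13)\le kx\le N.$$
Theorem 4.1(i) now gives a distribution such that $G$ has diameter at most $2r$ and
$$|G|+|H|\le(\lambda(2x)+11)N.$$
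Finally, let $y=\max(\lambda_{r-1}(N),4)$. Then, $2x\le2y+26\le y^4$ and thus $\lambda(2x)\le\lambda_r(N)+2$. ∎

Since the error term does not depend on $D$, the theorem also locates the diameter at which linearly many edges become sufficient.

**Corollary 5.1.** *Let $N\ge2$ and $D\ge2$. If $|G|+|H|\le\gamma N$ and $G$ has diameter at most $D$, then $D\ge\log^*N-\log^*(\gamma+13)$. Conversely, there is a regular Gaussian distribution such that $|G|+|H|\le14N$ and $G$ has diameter at most $\log^*N+1$.*

*Proof.* By Theorem 5.1, $\lambda_r(N)\le\gamma+13$ and thus $\log^*N\le2r+\log^*(\gamma+13)$. For the converse, take $r=\lceil(\log^*N)/2\rceil$, for which $\lambda_r(N)=1$. ∎

The second main theorem fixes a linear number of edges for $G$ and determines how many are then needed in $H$.

**Theorem 5.2.** *Fix integers $D\ge2$ and $d\ge1$, and a real number $\alpha$ with $d<\alpha<d+1$. Let*
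$$\psi(N)=\begin{cases}N&\text{if }D=2,\\ \sqrt N&\text{if }D=3,\\ \lambda_{\lfloor D/2\rfloor-1}(N)&\text{if }D\ge4.\end{cases}$$
*Consider the regular Gaussian distributions over $N$ variables whose covariance graph has diameter at most $D$ and at most $\alpha N$ edges. Among them, as $N\to\infty$,*
$$\min|H|=\Theta\big(N\,\psi(N)^{1/(2^d-1)}\big).$$
*If $D=2$, this also holds for $\alpha=d$.*

*Proof.* Let $r=\lfloor D/2\rfloor$. Throughout the proof, $N$ is large and the implicit constants depend only on $D$ and $\alpha$.

We start with the upper bound. Let $\eta=(\alpha-d)/4$. We need a distribution $p'$ over $k\le N/2$ variables such that $G'$ has diameter at most $D-2$, $|G'|+|H'|\le\eta N$, and $N/k=O(\psi(N))$.

- If $D=2$, take $k=1$.
- If $D=3$, take $k=\lfloor\sqrt{\eta N}\rfloor$ and any $p'$ whose covariance graph is complete.
- If $D\ge4$, take $k=\lfloor\eta N/(\lambda_{r-1}(N)+13)\rfloor$ and obtain $p'$ from Theorem 5.1.

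Theorem 4.1(ii) then gives $|G|\le(4\eta+d)N=\alpha N$ and the required bound on $|H|$.

We now prove the lower bound. Let $\beta=\max(1,|H|/N)$. Since $\psi(N)\to\infty$, it suffices to show that $\beta^{2^d-1}=\Omega(\psi(N))$. Fix $\theta\in(0,1)$ so small that $\epsilon=d+1-\alpha/(1-\theta)$ is positive. By Theorem 3.2, with $\beta/(1-\theta)$ in place of $\beta$,
$$|Cl(S)|\ge(1-\theta)N\quad\Longrightarrow\quad N/|S|=O(\beta^{2^d-1}).\tag{5.2}$$

*Case $D=2$.* Let $b=2\alpha/\theta+1$, and let $S$ consist of the nodes $B$ with $|Cl(B)|\ge N/b$. The sizes $|Cl(B)|$ sum to at most $(2\alpha+1)N$, so $|S|=O(1)$. All but at most $\theta N$ nodes $A$ satisfy $|Cl(A)|\le b$. For such a node, $Cl^2(A)=V$ implies that $Cl(A)$ contains a node of $S$. Hence, $|Cl(S)|\ge(1-\theta)N$, and (5.2) gives the result.

*Case $D=3$.* Apply Lemma 2.1 with $t=\lfloor\theta\sqrt{N/(4\alpha)}\rfloor$. Its set $S$ has at most $2\alpha N/t=O(\sqrt N)$ nodes. Every ordered pair of distinct nodes of $X=V\setminus Cl(S)$ is joined by a path that has at most three edges and avoids $S$. So the pair lies in $Cl(A)\times Cl(B)$ for some adjacent nodes $A,B\notin S$. Hence,
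$$|X|(|X|-1)\le2\alpha Nt^2\le\theta^2N^2/2.$$
Thus, $|X|\le\theta N$, and (5.2) gives the result.

*Case $D\ge4$.* Apply Lemma 2.1 with $t=\lfloor N^{1/(2D)}\rfloor$. Its set $S$ satisfies $|S|\le2\alpha N/t$ and $|Cl^r(S)|\ge N-\sqrt N$. In particular, $S$ is non-empty. Let
$$y_i=\max\big(N/|Cl^i(S)|,\ \beta,\ 4\big).$$
Then, $\lambda(y_0)=\Omega(\lambda(N))$. Moreover, (5.2) applied to $Cl^{r-1}(S)$ gives $y_{r-1}=O(\beta^{2^d-1})$.

For $0\le i\le r-2$, write $y=y_{i+1}$, $n=|Cl^{i+1}(S)|$ and $d'=\lceil\alpha y\rceil$. Since $N\le yn$, we have $|G|\le d'n$ and $|H|\le y^2n$. Theorem 3.2 applied to $Cl^i(S)$, with $d'$, $1$ and $y^2$ in place of $d$, $\epsilon$ and $\beta$, gives
$$y_i\le y\,\big(2^{11}(d'+1)^7y^2\big)^{2^{d'}}.$$
Therefore, $\lambda(y_i)=O(y_{i+1})$. It follows by induction that $y_i=\Omega(\lambda_i(N))$ for $1\le i\le r-1$. Taking $i=r-1$ gives the result. ∎

The lower bounds in both theorems apply to any distribution that has the same independencies as a regular Gaussian one. This includes every distribution, discrete or continuous, that is faithful to a chain graph, because some regular Gaussian distribution is faithful to the same graph (Peña, 2010, Theorem 3.2).

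One may ask whether they apply to all WTC graphoids, as the result for trees does. Write $X\perp Y|Z$ when $U_X$ is independent of $U_Y$ given $U_Z$. Recall that every strictly positive discrete distribution is a graphoid. Composition says that $X\perp Y|Z$ and $X\perp W|Z$ imply $X\perp Y\cup W|Z$. Weak transitivity says that, for a single node $C$, $X\perp Y|Z$ and $X\perp Y|Z\cup\{C\}$ imply $X\perp C|Z$ or $C\perp Y|Z$. The following example shows that these properties are not enough.

**Example 5.1.** Let $a,b,x,y\in\{-1,1\}$ have joint probability
$$(4+ax+ay+bx-by)/64.$$
Given $a$ and $b$, this expression depends on only one of $x$ and $y$, and vice versa. Moreover, the pairs $(a,b)$ and $(x,y)$ are each uniformly distributed. Hence,
$$x\perp y,\qquad x\perp y|\{a,b\},\qquad a\perp b,\qquad a\perp b|\{x,y\}.$$
Computing the $2\times2$ tables shows that no other independence holds. For instance, given $a=1$, the table of $(x,y)$ is proportional to $\left(\begin{smallmatrix}6&4\\4&2\end{smallmatrix}\right)$, which is not singular.

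Now, let $N\ge4$ and $V=\{A,B\}\cup L$ with $|L|=N-2$. For every pair of nodes of $L$, take an independent copy of these four variables. Give $a$ to $A$, $b$ to $B$, and $x$ and $y$ to the two nodes of the pair. The random variable of a node is the tuple of all that it receives. The resulting distribution is discrete and strictly positive, and an independence holds in it iff it holds in every copy. So, for non-empty $X$ and $Y$, we have $X\perp Y|Z$ exactly in the following cases:

- $X,Y\subseteq L$, and $Z$ contains both or neither of $A$ and $B$;
- $X\cup Y=\{A,B\}$, and $Z=\emptyset$ or $Z=L$.

Composition is immediate from this list. Since $|L|\ge2$, the two premises of weak transitivity can hold together only in the first case and with $C\in L$, and then $X\perp C|Z$. So the distribution is a WTC graphoid. However, $G$ and $H$ both equal the complete bipartite graph between $\{A,B\}$ and $L$, which has diameter two and only $2N-4$ edges.

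## 6. Discussion

We have shown that the two graphs of a regular Gaussian distribution cannot both have linearly many edges if either has bounded diameter, and we have determined the excess to within $O(N)$. The lower bounds hold for every positive definite matrix, whatever cancellations occur in its inverse. Yet they are matched by sums of independent variables arranged along trees.

The two main theorems have different practical weight. The lower bound in Theorem 5.1 is informative only for astronomically large $N$. For realistic $N$, its message lies in the upper bound: a hub is compatible with two fairly sparse graphs, provided that it comes with a hierarchy of smaller hubs. Theorem 5.2 shows that, for diameter two or three, cutting this hierarchy short has a polynomial cost. Both theorems count exact zeros, and say nothing about entries that are merely small.

Two questions remain open. First, we have not determined the order of $\min|H|$ in Theorem 5.2 when $D\ge3$ and $\alpha$ is an integer. Second, the sample spaces in Example 5.1 grow with $N$, and we do not know whether superlinear bounds hold for WTC graphoids whose variables have a bounded number of states.
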